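\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}
\def\E{\mathbb{E}}
\def\bp{\mathbb{P}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\D{\mathcal{D}}
\def\A{\mathcal{A}}
\def\I{\mathcal{I}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\wm{\widehat m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textbf{Proof:} }

\title{Exact Detection Rates of Classical and Universal Likelihood Ratio Tests for Calibration of Mean Estimates within the Exponential Dispersion Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Calibration of mean estimates is commonly tested by comparing the estimates with their isotonic recalibration. Within the Exponential Dispersion Family (EDF), this comparison gives the classical Likelihood Ratio Test (LRT) and, after data splitting, the split LRT and the split $L_q$-likelihood ratio test (L$q$RT) of universal inference. We determine, up to constant factors, the smallest calibration error that each test detects uniformly over monotone calibration curves when the $n$ mean estimates are regularly spread over an interval. For the classical LRT it is $n^{-8/21}$. This test is therefore not rate-optimal, since a binned test attains $n^{-2/5}$. For the split LRT it is $n^{-1/3}$, even with $\exp(cn^{1/3})$ sub-samples. For the split L$q$RT with $q=n^{-1/6}$ it is again $n^{-8/21}$. We also characterize the local alternatives that the classical LRT detects by an explicit quadratic form of Sobolev order $-3/4$. The split L$q$RT, with its universal critical value, detects exactly the same local alternatives.
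\end{abstract}

\section{Introduction}\label{sec_intro}

Suppose that a response $Y$ is predicted from features $\mathbf X$ by a fitted regression function $\widehat\mu$, and that a test sample of size $n$ is available for validation.

\begin{df}
The mean estimates $\widehat\mu(\mathbf X)$ are calibrated if the calibration curve $u\mapsto\E[Y\mid\widehat\mu(\mathbf X)=u]$ is the identity, almost everywhere under the law of $\widehat\mu(\mathbf X)$.
\end{df}

In insurance pricing, calibration means that no price cohort subsidizes another. The calibration curve is usually assumed to be non-decreasing and is estimated by isotonic regression. This gives the CORP reliability diagram and its miscalibration statistic; see \citet{DGJ} and \citet{GR}. \citet{DW} show that, within the exponential dispersion family (EDF), this statistic is a multiple of the logarithm of the Likelihood Ratio Statistic (LRS). The critical value of the resulting classical Likelihood Ratio Test (LRT) has to be simulated. Building on \citet{WRB} and \citet{Henzi}, they propose two replacements that use the universal critical value $1/\alpha$. The first is the sub-sampled split LRT. The second is the split L$q$RT, which shrinks the fitted alternative towards the null by a factor $q\in(0,1]$. They compare the tests by simulation, and the question behind their study is how much power universal inference gives up.

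Answering this question requires the power of the classical LRT, which has been known only along smooth directions. \citet{DT} study a test based on the $L_1$-distance of the isotonic estimator under local alternatives. For Gaussian errors and an equispaced design, \citet[Theorem 4.7]{HSS} consider a smooth perturbation of fixed shape and amplitude $a_n$. They prove that the two-sided LRT detects it if and only if $a_n\gg n^{-5/12}$. No test achieves this rate uniformly, because the minimax rate for Lipschitz alternatives is already $n^{-2/5}$; see \citet{Ingster} and, for calibration, \citet{Lee}. \citet{WWG} obtain uniform rates for the LRT in cone testing problems and show that it is optimal for a constant mean against monotone means. Their theory does not cover a strictly increasing null, which is the case relevant to calibration. Concerning universal inference, \citet{Dunn} analyze the Gaussian mean problem, and \citet{Takatsu} explains why the split LRT is extremely conservative when the fitted alternative converges slowly.

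In this paper we find the separation rates of all three tests over non-decreasing calibration curves. They hold for every member of the EDF, without smoothness of the curve, and for the calibration error measured in $L_p$ with any $p\in[1,2]$.
\begin{center}
\begin{tabular}{lll}
\toprule
Test & Separation rate & Result\\
\midrule
Classical LRT (CORP miscalibration statistic) & $n^{-8/21}$ & Theorem \ref{thm_rate}\\
Sub-sampled split LRT & $n^{-1/3}$ & Theorem \ref{thm_split}\\
Split L$q$RT with $q=n^{-1/6}$ & $n^{-8/21}$ & Theorem \ref{thm_lq}\\
\bottomrule
\end{tabular}
\end{center}
Since $1/3<8/21<2/5$, the classical LRT is polynomially better than the split LRT and polynomially worse than a binned test. We also go beyond worst cases. Theorem \ref{thm_local} gives a necessary and sufficient condition for the classical LRT to detect a sequence of local alternatives of arbitrary shape. By Theorem \ref{thm_lq}, the same condition is necessary and sufficient for the split L$q$RT.

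The exponent has the following heuristic explanation. The isotonic fit has about $n^{1/3}$ blocks, and the logarithm of the LRS fluctuates on the scale $n^{1/6}$. An oscillation of amplitude $a$ and wavelength $\lambda\ll n^{-1/3}$ averages out on a typical block. However, a fraction $(\lambda n^{1/3})^{3/2}$ of the data lies in blocks shorter than $\lambda$, so the statistic still increases by $na^2(\lambda n^{1/3})^{3/2}$. Monotonicity of the curve forces $\lambda\gtrsim a$. Solving $n^{3/2}a^{7/2}=n^{1/6}$ gives $a=n^{-8/21}$. Our proof makes this precise by counting the near-ties for the minimum of a random walk.

Section \ref{sec_setup} contains the set-up. Section \ref{sec_classic} treats the classical LRT, Section \ref{sec_universal} treats the split tests, and Section \ref{sec_concl} concludes. The appendix proves auxiliary results on: A -- Gaussian walks, B -- the bias of isotonic recalibration, and C -- the random split.

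\section{Statistical set-up}\label{sec_setup}

We condition on the learning sample and on the features and case weights $v_i$ of the test sample. Let $m_1<\dots<m_n$ be the ordered mean estimates. The responses $Y_1,\dots,Y_n$ are independent with densities
\[
\exp\big(w_i(y\theta_i^*-\kappa(\theta^*_i))+a(y,w_i)\big),\qquad w_i=v_i/\phi,
\]
where $\kappa$ is the cumulant function on the effective domain $\boldsymbol\Theta$ and $\phi$ is the dispersion. We write $\boldsymbol\Gamma=\kappa'({\rm int}\,\boldsymbol\Theta)$ for the mean space, $h=(\kappa')^{-1}$ for the canonical link and $V=\kappa''\circ h$ for the variance function. Put
\[
\mu_i=\kappa'(\theta_i^*),\qquad \theta_i=h(m_i),\qquad g_i=\mu_i-m_i,\qquad \eps_i=Y_i-\mu_i .
\]
We test $\mathcal H_0:g=0$ at a fixed level $\alpha\in(0,1)$. Under the ordering assumption (D) of \citet{DW}, the true means are a strictly increasing function of the estimates, and $\mathcal H_0$ is the hypothesis of calibration. We assume throughout:
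\begin{itemize}
\item[(A1)] $\kappa$ and $\phi$ are known, and all $\mu_i$ lie in a fixed compact interval $J\subset\boldsymbol\Gamma$.
\item[(A2)] $1/c_0\le w_i\le c_0$ for a fixed $c_0\ge1$.
\item[(A3)] There is a fixed $Q\in C^2[0,1]$, with $Q'>0$ and values in the interior of $J$, such that $|m_i-Q(t_i)|\le c_0n^{-1/2}\log n$ for all $i$, where $t_i=\sum_{j\le i}w_j/\sum_{j\le n}w_j$.
\end{itemize}
Assumption (A3) covers i.i.d.\ test samples. Suppose that the weighted distribution of $\widehat\mu(\mathbf X)$ is supported on a compact interval in the interior of $J$ and has a positive $C^1$ density there. The weighted empirical distribution function converges uniformly at rate $(\log n/n)^{1/2}$. Hence (A3) holds almost surely for large $n$, with $Q$ the quantile function.

The positive constants $c$ and $C$ may change from line to line. They depend only on $\kappa,J,Q,c_0$ and on quantities declared fixed. All statements are for sufficiently large $n$. The symbols $O_P$ and $o_P$ are uniform over the designs and the alternatives under consideration. We set
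\[
L=\lceil n^{2/3}\rceil,\qquad \delta=n^{-1/2}\log n,\qquad d_i=\min(i,n+1-i),\qquad \ip xy=\sum_iw_ix_iy_i,\qquad \|x\|^2=\ip xx .
\]
Note that $L/n\asymp L^{-1/2}\asymp n^{-1/3}\gg\delta$. By (A2) and (A3),
\begin{equation}\label{spacing}
c(k-j)/n-C\delta\le m_k-m_j\le C(k-j)/n+C\delta,\qquad j\le k.
\end{equation}
The calibration error is $\rho_p(g)=(n^{-1}\sum_i|g_i|^p)^{1/p}$, so that $\|g\|^2\asymp n\rho_2(g)^2$.

\begin{df}
An alternative is monotone if $\mu_1\le\dots\le\mu_n$. It is local if $\|g\|_\infty\le n^{-1/3}(\log n)^{-2}$.
\end{df}

\noindent Local alternatives lie below the accuracy of isotonic regression. They need not be monotone, and we include $g=0$ among them.

\begin{df}\label{df_rate}
A level-$\alpha$ test has separation rate $r_n$ if for every $\beta\in(0,1)$ there are $c,C>0$ such that, for large $n$:
\begin{itemize}
\item its power is at least $1-\beta$ at every monotone alternative with $\rho_2(g)\ge Cr_n$;
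\item its power is at most $\alpha+\beta$ at some alternative with $\mu_1<\dots<\mu_n$ and $\rho_1(g)\ge cr_n$.
\end{itemize}
\end{df}

\noindent Since $\rho_1\le\rho_p\le\rho_2$, this determines the rate in $\rho_p$ for every $p\in[1,2]$.

Finally, we introduce the quantity that governs the power. Extend $g$ by zero, and for $k\in\mathbb Z$ let $G(k)=\sum_{i\le k}w_ig_i$. The \emph{non-centrality} of $g$ is
\begin{equation}\label{def_N}
\N(g)=\frac1n\sum_{0<k-j\le L}\frac{\big(G(k)-G(j)\big)^2}{(k-j)^{3/2}}.
\end{equation}
This is a discrete, truncated form of the squared $H^{1/4}$ seminorm of $G$. It thus measures the high frequencies of $g$ in $H^{-3/4}$.

We record four elementary facts. First, $\N^{1/2}$ is a seminorm. Second, $\N(g)\le C\|g\|^2$ by the Cauchy--Schwarz inequality. Third, pairs with $j<0$ or $k>n$ contribute at most $CL\|g\|_\infty^2$. Fourth, with $A_l=\sum_j(G(j+l)-G(j))^2$,
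\begin{equation}\label{cutoff}
\frac1n\sum_{l\ge1}l^{-3/2}e^{-l/(4L)}A_l\le C\N(g).
\end{equation}
Indeed, $l\mapsto A_l^{1/2}$ is even and subadditive. For $l\le L$, averaging $A_l\le2A_{l'}+2A_{|l-l'|}$ over $1\le l'\le L$ gives $A_l\le CL^{1/2}n\N(g)$. Subadditivity then gives $A_l\le C(l/L)^2L^{1/2}n\N(g)$ for $l>L$, and \eqref{cutoff} follows. In particular, changing the cut-off $L$ by a constant factor changes $\N$ by at most a constant factor.

\section{Classical inference for mean estimates}\label{sec_classic}

\subsection{Isotonic recalibration and the classical LRT}

Let $\ell_i(\xi)=w_i\big(Y_i(\xi-\theta_i)-\kappa(\xi)+\kappa(\theta_i)\big)$.

\noindent\hrulefill

{\sc Classical LRT}

\noindent\hrulefill
\begin{itemize}
\item Compute $T=\sup\sum_i\ell_i(\xi_i)$, the supremum being over $\xi_1\le\dots\le\xi_n$ in ${\rm int}\,\boldsymbol\Theta$.
\item Reject if $T>c_\alpha$, where $c_\alpha$ is the exact $(1-\alpha)$-quantile of $T$ under $\mathcal H_0$.
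\end{itemize}
\noindent\hrulefill

\medskip
We work with a version of $T$ that is defined for all real vectors. Put $b_i(\xi)=\kappa(\xi)-\kappa(\theta_i)-m_i(\xi-\theta_i)$. For $x\in\R^n$, let
\begin{equation}\label{def_Lambda}
\Lambda(x)=\max\Big\{\ip x{\xi-\theta}-\sum_iw_ib_i(\xi_i):\ \xi_1\le\dots\le\xi_n\text{ in }h(J)\Big\}.
\end{equation}
Denote the maximizer by $\theta+\eta(x)$, and set
\[
D(x,g)=\Lambda(x+g)-\Lambda(x)-\ip g{\eta(x)}.
\]
Let $\wm(x)$ be the isotonic regression of $m+x$ with weights $w$, clipped to $J$. Before clipping, it is given by the min-max formula
\begin{equation}\label{minmax}
\max_{j\le i}\min_{k\ge i}{\rm Av}(j,k)=\min_{k\ge i}\max_{j\le i}{\rm Av}(j,k),
\end{equation}
where ${\rm Av}(j,k)$ is the weighted average of $m+x$ over $\{j,\dots,k\}$. It is also the slope of the greatest convex minorant of the cumulative sum diagram; see \citet[Chapter 1]{RWD}. For a level $u$ in the interior of $J$, define
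\[
X_u(k)=\sum_{i\le k}w_i(m_i+x_i-u),\quad 0\le k\le n,\qquad k_u=\#\{i:m_i\le u\},\qquad\tau_u=\#\{i:\wm_i(x)\le u\}.
\]
By the minorant characterization, $\tau_u$ minimizes $X_u$. It is the inverse process of \citet{Groeneboom}. The first formula in part (c) below is a form of the mixture representation of \citet{Ehm}.

\begin{lem}\label{lem_basic}
\begin{itemize}
\item[(a)] $\Lambda$ is convex with gradient $\eta$ with respect to $\ip\cdot\cdot$, and $\|\eta(x)-\eta(y)\|\le C\|x-y\|$. Moreover, $\Lambda(x)\ge c\|\eta(x)\|^2$ and $D(x,g)\ge c\|\eta(x+g)-\eta(x)\|^2$.
\item[(b)] $|\Lambda(x)-\Lambda(y)|\le C\max_k|\sum_{i\le k}w_i(x_i-y_i)|$.
\item[(c)] $\theta+\eta(x)=h(\wm(x))$, and
\begin{align*}
\Lambda(x)&=\int_J\big[X_u(k_u)-\min X_u\big]h'(u)\,du,\\
D(x,g)&=\int_J\big[(X_u+G)(\tau_u)-\min(X_u+G)\big]h'(u)\,du.
\end{align*}
\item[(d)] $T\ge\Lambda(Y-m)$. Under local alternatives, $T=\Lambda(Y-m)+O_P(\log^2n)$.
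\end{itemize}
\end{lem}

\pf (a) The objective in \eqref{def_Lambda} is affine in $x$ and uniformly strongly concave in $\xi$ on a convex set. This gives convexity, the gradient and its Lipschitz bound. The maximum exceeds the value at any feasible point by at least $c$ times its squared distance from the maximizer. Apply this at $\theta$ for the argument $x$, and at $\theta+\eta(x)$ for the argument $x+g$.

(b) Sum by parts. The sequences $\xi-\theta$ are bounded and have bounded total variation.

(c) For a feasible $\xi$ with means $\nu_i=\kappa'(\xi_i)$, we have
\[
x_i(\xi_i-\theta_i)-b_i(\xi_i)=\int_{m_i}^{\nu_i}(m_i+x_i-u)h'(u)\,du.
\]
Hence the objective equals $\int_J[X_u(k_u)-X_u(\#\{i:\nu_i\le u\})]h'(u)\,du$. The choice $\nu=\wm(x)$ maximizes the integrand for each $u$. Finally, $D(x,g)$ is the objective for $x+g$ at its maximizer minus the same objective at $\theta+\eta(x)$.

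(d) The inequality is clear. For the second claim, note that $T$ is the supremum of the analogues of $\Lambda(Y-m)$ over compact intervals $J'$ with $J\subset J'\subset\boldsymbol\Gamma$. By Bernstein's inequality, with probability tending to one the weighted average of $Y$ over every initial or terminal segment of length at least $\log^2n$ lies in $J$. The indices at which the unclipped fit exceeds $\max J$ form a terminal segment whose average exceeds $\max J$, and similarly at the lower end. So, by (c), the maximizers for $J$ and $J'$ differ only where $d_i\le\log^2n$. Each such index contributes at most
\[
\sup_\xi\big(\ell_i(\xi)-\ell_i(\theta_i^*)\big)+C(1+|Y_i|).
\]
By the Chernoff bound, the supremum exceeds $y$ with probability at most $2e^{-y}$. Each contribution therefore has bounded expectation. \qed

\subsection{Gaussian approximation of the LRS}

Let $Z_i\sim N(0,V(m_i)/w_i)$ be independent. The law of $Z$ does not depend on the alternative. For any $g\in\R^n$, define the \emph{mean shift}
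\[
\Delta(g)=\E[D(Z,g)]\ge0.
\]
From now on, $X_u$ and $\tau_u$ refer to $x=Z$. By \eqref{spacing}, for all $u$ and $k$,
\begin{equation}\label{drift}
\E[X_u(k)-X_u(k_u)]\ge c(k-k_u)^2/n-C\log^2n.
\end{equation}
Let $\A$ be the event that $|\sum_{i\in I}w_iZ_i|\le C(|I|\log n)^{1/2}$ for all intervals $I$ of indices, with $C$ chosen so that $\bp(\A^c)\le n^{-3}$. Take $k$ or $j$ at distance $\min(d_i,L)-1$ from $i$ in \eqref{minmax}. This shows that, on $\A$,
\begin{equation}\label{supnorm}
|\wm_i(Z)-m_i|\le C\big(\log n/\min(d_i,L)\big)^{1/2},\qquad i=1,\dots,n.
\end{equation}

\begin{prop}\label{prop_gauss}
We have $\E\Lambda(Z)\le Cn^{1/3}$ and ${\rm Var}\,\Lambda(Z)\le Cn^{1/3}$. Under any alternative, $\eps$ and $Z$ can be coupled so that
\[
\Lambda(\eps+tg)=\Lambda(Z)+\Delta(tg)+O_P\big((1+\|g\|)\log n\big),\qquad t\in\{0,1,2\}.
\]
\end{prop}

\pf Embed the partial sums of $(w_iZ_i)$ in a two-sided Brownian motion $W$. By \eqref{drift} and Brownian scaling,
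\[
\E[X_u(k_u)-\min X_u]\le\E\sup_{r\in\R}\big(W(r)-cr^2/n\big)+C\log^2n\le Cn^{1/3}.
\]
Lemma \ref{lem_basic}(c) gives the bound on the mean. The Gaussian Poincar\'e inequality and Lemma \ref{lem_basic}(a) give ${\rm Var}\,\Lambda(Z)\le C\E\|\eta(Z)\|^2\le C\E\Lambda(Z)$. As in \citet{HSS}, they also give
\[
{\rm Var}\big(\Lambda(Z+tg)-\Lambda(Z)\big)\le C\E\|\eta(Z+tg)-\eta(Z)\|^2\le C\|g\|^2.
\]
The mean of this difference is $\Delta(tg)+t\ip g{\E\eta(Z)}$. Lemma \ref{lem_bias} in Appendix \ref{app_bias} shows that $\|\E\eta(Z)\|\le C\log n$.

It remains to replace $Z$ by $\eps$. We use the following theorem of \citet{Sakhanenko}. Let $U_i$ be independent and centered with $\lambda\E[|U_i|^3e^{\lambda|U_i|}]\le\E U_i^2$ for some $\lambda>0$. Then they can be coupled with independent centered Gaussian variables $U_i'$ of the same variances so that, for an absolute constant $c$,
\[
\E\exp\Big(c\lambda\max_k\Big|\sum_{i\le k}(U_i-U_i')\Big|\Big)\le1+\lambda\Big(\sum_i\E U_i^2\Big)^{1/2}.
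\]
By (A1) and (A2), this applies to $U_i=w_i\eps_i$ with a fixed $\lambda$. Set $w_iZ_i=(V(m_i)/V(\mu_i))^{1/2}U_i'$. Then ${\rm Var}(U_i'-w_iZ_i)\le Cg_i^2$. Together with Doob's inequality, we obtain
\[
\E\max_k\Big|\sum_{i\le k}w_i(\eps_i-Z_i)\Big|\le C(\log n+\|g\|).
\]
Lemma \ref{lem_basic}(b) completes the proof. \qed

\subsection{Order of the mean shift}

This subsection is the core of the paper. For an interval $I\subset\{0,\dots,n\}$ and a deterministic function $H$ on $I$, let
\[
R_u(I,H)=(X_u+H)(\tau)-\min_I(X_u+H),\qquad\text{where $\tau$ minimizes $X_u$ on $I$}.
\]
Write $R_u=R_u(\{0,\dots,n\},G)$. By Lemma \ref{lem_basic}(c),
\begin{equation}\label{regret}
\Delta(g)\asymp\int_J\E R_u\,du,\qquad\text{and}\qquad R_u\ge R_u(I,G)\ \text{ on }\{\tau_u\in I\}.
\end{equation}
The function $\psi(t)=\min_I(X_u+tH)$ is concave and piecewise linear, and $R_u(I,H)=\psi(0)+\psi'(0)-\psi(1)$. Since the increments of $X_u$ have a joint density, almost surely no three of the lines $t\mapsto X_u(k)+tH(k)$ meet in one point. Summing over the kinks of $\psi$, we obtain
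\begin{equation}\label{kinks}
R_u(I,H)=\sum_{j<k}|H(k)-H(j)|\,(1-t_{jk})\,\one\{0<t_{jk}<1,\ \text{$j$ and $k$ minimize $X_u+t_{jk}H$ on $I$}\}.
\end{equation}
The sum is over pairs in $I$ with $H(j)\ne H(k)$, and $t_{jk}$ is the value of $t$ at which their lines cross. The density of $t_{jk}$ at $t$ equals $|H(k)-H(j)|$ times the density of $(X_u+tH)(k)-(X_u+tH)(j)$ at zero.

To evaluate \eqref{kinks}, we need the probabilities that the walk stays above the tied minima to the left of $j$, between $j$ and $k$, and to the right of $k$. Their orders are classical for i.i.d.\ symmetric steps. The version below is proved in Appendix \ref{app_walk}.

\begin{lem}\label{lem_walk}
Let $S_0=0,S_1,\dots,S_l$ have independent Gaussian steps, with variances in a fixed compact subset of $(0,\infty)$ and means at most $\lambda l^{-1/2}$ in absolute value. Let $\mathrm e(S)$ be the density of $S_l$ at zero multiplied by $\bp(S_1,\dots,S_{l-1}\ge0\mid S_l=0)$.
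\begin{itemize}
\item[(a)] $\bp(S_1,\dots,S_l\ge0)\le C(1+\lambda)l^{-1/2}$.
\item[(b)] For every $A\ge1$ there are $A'$ and $c'>0$, depending on $A$ and $\lambda$, such that
\[
\bp\big(S_1,\dots,S_l>0,\ A\sqrt l\le S_l\le A'\sqrt l\big)\ge c'l^{-1/2}.
\]
\item[(c)] $c(\lambda)\,l^{-3/2}\le\mathrm e(S)\le C(1+\lambda)^2l^{-3/2}$, where $c(\lambda)>0$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem_lower}
If $|I|\le2L$ and the steps of $H$ are at most $c_0n^{-1/3}$ in absolute value, then
\[
\int_J\E\big[R_u(I,H)\one\{\tau_u\in I\}\big]du\ge\frac cn\sum_{j<k\text{ in }I}\frac{(H(k)-H(j))^2}{(k-j)^{3/2}}.
\]
\end{lem}

\pf We may assume $|I|\ge2$. Fix $i_0\in I$ with $i_0\ge1$, and consider only levels with $|u-m_{i_0}|\le n^{-1/3}$. For $j<k$ in $I$, define the events
\begin{align*}
F_j^-&=\{X_u(i)-X_u(j)>c_0n^{-1/3}(j-i)\text{ for all }0\le i<j\},\\
F_k^+&=\{X_u(i)-X_u(k)>c_0n^{-1/3}(i-k)\text{ for all }k<i\le n\}.
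\end{align*}
We claim that $\bp(F_k^+)\ge cL^{-1/2}$. Let $S_r=X_u(k+r)-X_u(k)-c_0n^{-1/3}r$. Its first $L$ steps have means $O(L^{-1/2})$. If $n-k\le L$, the claim follows from Lemma \ref{lem_walk}(b). Otherwise, that lemma shows that with probability at least $c'L^{-1/2}$ the walk stays positive up to time $L$ and $S_L\ge A\sqrt L$. By \eqref{spacing}, $\E[S_{L+r}-S_L]\ge cr^2/n-CrL^{-1/2}$. By Brownian scaling, the walk then stays positive with probability at least
\[
\bp\big(W(x)+cx^2-Cx>-A\text{ for all }x\ge0\big),
\]
which exceeds $1/2$ for a large fixed $A$. This proves the claim. The same bound holds for $F_j^-$.

On $F_j^-\cap F_k^+$ we have $\tau_u\in[j,k]\subset I$. On this event, for each $t\in[0,1]$, the minimum of $X_u+tH$ over $I$ is also attained in $[j,k]$. The two events and the steps between $j$ and $k$ are independent. Hence \eqref{kinks} gives
\[
\E\big[R_u(I,H)\one\{\tau_u\in I\}\big]\ge\sum_{j<k}(H(k)-H(j))^2\,\bp(F_j^-)\bp(F_k^+)\int_0^1(1-t)\,\mathrm e(S^{jk,t})\,dt,
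\]
where $S^{jk,t}$ is the walk formed by the steps of $X_u+tH$ from $j$ to $k$. Its steps have means $O(L^{-1/2})$, so $\mathrm e(S^{jk,t})\ge c(k-j)^{-3/2}$ by Lemma \ref{lem_walk}(c). Integrate over $u$ and use $n^{-1/3}/L\asymp1/n$. \qed

\begin{prop}\label{prop_local}
If $\|g\|_\infty\le n^{-1/3}$, then $c\,\N(g)-C\le\Delta(g)\le C\N(g)+C\log n$.
\end{prop}

\pf For the lower bound, apply \eqref{regret} and Lemma \ref{lem_lower} with $H=G$ to the intervals $[aL,(a+2)L)\cap\{0,\dots,n\}$, $a=0,1,\dots$. Each point lies in at most two of them. Each pair in $\{0,\dots,n\}$ with $k-j\le L$ lies in at least one.

For the upper bound, call $u$ \emph{inner} if $L\log n\le k_u\le n-L\log n$. By \eqref{kinks},
\begin{equation}\label{hessian}
\E R_u\le\sum_{0\le j<k\le n}(G(k)-G(j))^2\int_0^1\pi_{jk}(u,t)\,dt.
\end{equation}
Here, with $X=X_u+tG$, the quantity $\pi_{jk}(u,t)$ is the density of $X(k)-X(j)$ at zero multiplied by the probability that $j$ and $k$ minimize $X$, given $X(j)=X(k)$.

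Let $u$ be inner. Let $k^*$ be the one of $j,k$ that is farther from $k_u$, and put $x=|k^*-k_u|/L$. If $k^*$ minimizes $X$, then
\[
\Phi:=\exp\big(-L^{-1/2}(X(k^*)-X(k_u))\big)\ge1.
\]
By \eqref{drift}, $\E\Phi\le\exp(-cx^2+Cx+C)$. Now $\pi_{jk}$ is an integral of the joint density of the steps over a subset of the hyperplane $\{X(j)=X(k)\}$ on which $\Phi\ge1$. Therefore $\pi_{jk}\le\E[\Phi]\,\pi'_{jk}$, where $\pi'_{jk}$ is the same quantity under the law tilted by $\Phi$.

Under the tilted law the steps are independent and Gaussian, with the same variances and with means shifted by $O(L^{-1/2})$. Within distance $L$ of $[j,k]$, these means are $O((1+x)L^{-1/2})$. Apply Lemma \ref{lem_walk}(a) to at most $L$ steps on each side of $[j,k]$. Apply Lemma \ref{lem_walk}(c) between $j$ and $k$, with $\lambda=C(1+x)^{3/2}$, which is admissible because $k-j\le2xL$. We get
\[
\pi'_{jk}\le C(1+x)^5\big(\min(j+1,L)\min(n-k+1,L)\big)^{-1/2}(k-j)^{-3/2}.
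\]
If one of the two minima is less than $L$, then $x\ge\log n-1$, and a factor $L$ is absorbed by $e^{-cx^2/2}$. In all cases, therefore,
\[
\pi_{jk}(u,t)\le CL^{-1}(k-j)^{-3/2}e^{-x}\le CL^{-1}(k-j)^{-3/2}e^{-(k-j)/(4L)}e^{-|j-k_u|/(2L)}.
\]
For $r\ge1$, the inner levels with $|j-k_u|\le rL$ have Lebesgue measure at most $Crn^{-1/3}$. So the last factor integrates to at most $Cn^{-1/3}$. By \eqref{hessian} and \eqref{cutoff}, the inner levels contribute at most $C\N(g)$ to \eqref{regret}.

For the remaining levels, let $\tau_u'$ minimize $X_u+G$. Then
\[
R_u\le G(\tau_u)-G(\tau_u')\le c_0\|g\|_\infty\sum_i\big|\one\{\wm_i(Z)\le u\}-\one\{\wm_i(Z+g)\le u\}\big|.
\]
By \eqref{minmax}, $|\wm_i(Z+g)-\wm_i(Z)|\le\|g\|_\infty$. Thus index $i$ contributes only at levels within $\|g\|_\infty$ of $\wm_i(Z)$. On $\A$, all these levels are inner if $d_i>2L\log n$, by \eqref{spacing} and \eqref{supnorm}. The remaining levels hence contribute at most $C\|g\|_\infty^2(L\log n+n\bp(\A^c))\le C\log n$. \qed

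\medskip
Monotone alternatives may have jumps and need not be local. They are covered by the next result, in which
\[
\Psi_n(\rho)=\min\big(n^{3/2}\rho^{7/2},\ n\rho^2/\log^2n\big).
\]

\begin{prop}\label{prop_monotone}
For every monotone alternative with $\rho=\rho_2(g)\ge n^{-2/5}$, we have $\Delta(g)\ge c\Psi_n(\rho)$.
\end{prop}

\pf Call an index $i$ \emph{large} if $|g_i|\ge\min(d_i,L)^{-1/2}\log n$. Call it \emph{small} if it is not large and $d_i>L$. The other indices contribute $O(\log^3n)=o(n\rho^2)$ to $\sum_ig_i^2$. So either the large or the small indices contribute at least $n\rho^2/3$. Let $c_1>0$ be a sufficiently small constant.

\emph{Case 1: the large indices.} We work on $\A$. Let $j$ be large with $r=g_j>0$; the other sign is symmetric. Put $l=\min(\lfloor c_1nr\rfloor,n-j+1)$. Then $lr^2\ge c\log^2n$, and $m_{j+l-1}-m_j\le r/8$ by \eqref{spacing}. For $i$ in the middle third of $\{j,\dots,j+l-1\}$, formula \eqref{minmax} and the monotonicity of $\mu$ and $m$ give
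\[
\wm_i(Z+g)\ge\mu_j-C(\log n/l)^{1/2},\qquad\wm_i(Z)\le m_{j+l-1}+C(\log n/l)^{1/2}.
\]
Hence $\eta_i(Z+g)-\eta_i(Z)\ge cr$ for these $i$. It follows that, at every large index, $|g|$ is at most $C$ times the Hardy--Littlewood maximal function of $\eta(Z+g)-\eta(Z)$. By the $\ell_2$ maximal inequality and Lemma \ref{lem_basic}(a), $D(Z,g)\ge cn\rho^2$ on $\A$. Thus $\Delta(g)\ge cn\rho^2$.

\emph{Case 2: the small indices.} Keep only the small indices with $|g_i|\ge\rho/3$. They contribute at least $2n\rho^2/9$. For each of them put $r_i=\min(|g_i|,n^{-1/3})$ and $l_i=\lfloor c_1nr_i\rfloor\le L$. Note that $r_i\gg\delta$. If $g_i>0$, then $g_k\ge\mu_i-m_k\ge r_i/2$ for $i\le k<i+l_i$. If $g_i<0$, the symmetric statement holds to the left of $i$. So each kept index is an endpoint of a run $I_i$ of $l_i$ indices on which $g$ has one sign and $|g|\ge r_i/2$.

Go through the runs in decreasing order of $r_i$, and select a run if it is disjoint from those already selected. Every run meets a selected run $I_a$ whose $r_a$ and $l_a$ are at least as large as its own. Hence
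\[
\sum_{i\text{ kept}}r_i^{7/2}\le3\sum_{a\text{ selected}}l_ar_a^{7/2}.
\]
Consider a selected run on which $g>0$, and put $H(k)=r_ak/(2c_0)$. Both $H$ and $G-H$ are non-decreasing on $I_a$. Let $\tau$ and $\tau'$ minimize $X_u$ and $X_u+H$ on $I_a$. Then $\tau'\le\tau$, and so
\[
R_u(I_a,G)\ge(X_u+G)(\tau)-(X_u+G)(\tau')\ge R_u(I_a,H).
\]
Runs on which $g<0$ are treated with $-H$. By \eqref{regret} and Lemma \ref{lem_lower},
\[
\Delta(g)\ge\frac cn\sum_{a\text{ selected}}r_a^2l_a^{5/2}\ge cn^{1/2}\sum_{a\text{ selected}}l_ar_a^{7/2}\ge cn^{1/2}\sum_{i\text{ kept}}r_i^{7/2}.
\]
If the kept indices with $|g_i|\le n^{-1/3}$ contribute at least $n\rho^2/9$ to $\sum_ig_i^2$, then Jensen's inequality gives $\Delta(g)\ge cn^{3/2}\rho^{7/2}$. Otherwise, since small indices have $|g_i|\le n^{-1/3}\log n$, at least $cn^{5/3}\rho^2/\log^2n$ kept indices have $r_i=n^{-1/3}$. Then $\Delta(g)\ge cn\rho^2/\log^2n$. \qed

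\medskip
We shall use two properties of $\Psi_n$, both obtained by comparing exponents. For fixed $K\ge1$, uniformly in $\rho\ge Kn^{-8/21}$,
\begin{equation}\label{exponents}
\Psi_n(\rho)\ge K^{7/2}n^{1/6},\qquad n^{1/2}\rho\log n+n^{5/6}\rho^2=o(\Psi_n(\rho)).
\end{equation}

\subsection{Power of the classical LRT}

\begin{thm}\label{thm_local}
Let (A1)--(A3) hold and fix $\beta\in(0,1)$. There are $c,C>0$ such that, for large $n$ and every local alternative:
\begin{itemize}
\item[(a)] if $\N(g)\ge Cn^{1/6}$, the classical LRT has power at least $1-\beta$;
\item[(b)] if $\N(g)\le cn^{1/6}$, the classical LRT has power at most $\alpha+\beta$.
\end{itemize}
In particular, along a sequence of local alternatives the power tends to one if and only if $n^{-1/6}\N(g)\to\infty$.
\end{thm}

\pf Local alternatives have $\|g\|\le Cn^{1/6}/\log^2n$. By Lemma \ref{lem_basic}(d) and Proposition \ref{prop_gauss},
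\begin{equation}\label{expansion}
T=\Lambda(Z)+\Delta(g)+o_P(n^{1/6}),\qquad\Lambda(Z)=\E\Lambda(Z)+O_P(n^{1/6}).
\end{equation}
Taking $g=0$, we find
\begin{equation}\label{quantile}
c_\alpha\le\E\Lambda(Z)+Cn^{1/6}.
\end{equation}
Part (a) now follows from Proposition \ref{prop_local}.

For (b), we must show that $\Lambda(Z)$ puts little mass just below $c_\alpha$. We compare with a mixture of alternatives that no test can detect but that shifts $T$ by order $n^{1/6}$. This combines the construction of \citet{Ingster} with an idea of \citet{Chatterjee}.

Take $\lfloor n/L\rfloor$ disjoint blocks of $L$ consecutive indices, and let $a=a_0n^{-5/12}$. For a sign vector $\sigma$, set $\theta_i^*=\theta_i+a\sigma_j$ on the $j$-th block and $\theta_i^*=\theta_i$ elsewhere. The resulting alternative $g^\sigma$ is local. Pairs within the same block show that $\N(g^\sigma)\ge cna^2=ca_0^2n^{1/6}$. Let $f_\sigma$ be the likelihood ratio of $g^\sigma$ against $\mathcal H_0$. A Taylor expansion of $\kappa$ gives
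\[
\E_0[f_\sigma f_{\sigma'}]=\exp\Big(a^2\sum_j\sigma_j\sigma_j'\sum_{i\in\text{block }j}w_i\kappa''(\theta_i)+O(na^3)\Big).
\]
Average over independent uniform $\sigma$ and $\sigma'$, and use $\cosh y\le e^{y^2/2}$. The $\chi^2$-divergence of the mixture from the null is then at most $\exp(Ca_0^4+o(1))-1$. Fix $a_0$ so small that every level-$\alpha$ test has average power at most $\alpha+\beta/2$ against the $g^\sigma$.

By Proposition \ref{prop_local}, there is a fixed $\gamma>0$ with $\Delta(g^\sigma)\ge3\gamma n^{1/6}$ for all $\sigma$. Put
\[
p_n=\bp\big(\Lambda(Z)>c_\alpha-2\gamma n^{1/6}\big).
\]
By \eqref{expansion}, the power at each $g^\sigma$ is at least $p_n-o(1)$. Hence $p_n\le\alpha+\beta/2+o(1)$. Now let $\N(g)\le cn^{1/6}$ with $c$ small. Proposition \ref{prop_local} gives $\Delta(g)\le\gamma n^{1/6}$, so by \eqref{expansion} the power at $g$ is at most $p_n+o(1)$. \qed

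\medskip
\noindent\textbf{Example:} Consider the calibration curve $f(u)=u+a\sin(2\pi u/\lambda)$ with $n^{-1/2}\le\lambda\le1$ and $0<a\le\lambda/(4\pi)$. Its slope lies in $[1/2,3/2]$. For $\mu_i=f(m_i)$, we claim that
\begin{equation}\label{sine}
\N(g)+\log^2n\asymp a^2\min(n\lambda,L)^{3/2}+\log^2n.
\end{equation}
Replacing $m_i$ by $Q(t_i)$ inside the sine changes each $g_i$ by $O(\delta)$, and hence $\N(g)^{1/2}$ by $O(\log n)$. After this replacement, an increment of $G$ over $l\le L$ steps is $a\sum_iw_i$ times a Riemann sum for $\int\sin(2\pi Q(t)/\lambda)\,dt$. The integral is $O(\lambda)$ by integration by parts. The Riemann error contributes $O(al/(n\lambda))=O(an\lambda)$. So the increment is at most $Ca\min(l,n\lambda)$. For $l\le c\min(n\lambda,L)$, it is at least $cal$ in absolute value for a fixed proportion of the starting points. This proves \eqref{sine}.

By Theorem \ref{thm_local}, a local alternative of this form is detected with probability tending to one if and only if
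\[
a\gg n^{-5/12}\max\big(1,(\lambda n^{1/3})^{-3/4}\big).
\]
For long waves this agrees with the threshold of \citet{HSS}. For short waves the threshold is polynomially larger. \qed

\begin{thm}\label{thm_rate}
Let (A1)--(A3) hold. The classical LRT has separation rate $n^{-8/21}$.
\end{thm}

\pf Consider a monotone alternative with $\rho=\rho_2(g)\ge Kn^{-8/21}$. By Lemma \ref{lem_basic}(d) and Propositions \ref{prop_gauss} and \ref{prop_monotone},
\[
T\ge\E\Lambda(Z)+c\Psi_n(\rho)-O_P\big(n^{1/6}+n^{1/2}\rho\log n\big).
\]
By \eqref{exponents} and \eqref{quantile}, the power is at least $1-\beta$ if $K$ is large.

Conversely, take the example with $a=a_0n^{-8/21}$ and $\lambda=4\pi a$. This alternative is local and strictly increasing. It has $\rho_1(g)\ge ca$, because $\delta=o(\lambda)$. By \eqref{sine}, $\N(g)\le Ca_0^{7/2}n^{1/6}+C\log^2n$. For small $a_0$, Theorem \ref{thm_local}(b) bounds the power by $\alpha+\beta$. \qed

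\begin{rem}\label{rem_pearson}\normalfont
The classical LRT is not rate-optimal, as the standard binning argument of \citet{Ingster} shows. Split the indices into $K\asymp n^{2/5}$ consecutive bins $I_a$. Let the sizes start at one at both ends and double until they reach order $n^{3/5}$. Consider Pearson's statistic
\[
P=\sum_a\Big(\sum_{i\in I_a}w_i(Y_i-m_i)\Big)^2\Big/\sum_{i\in I_a}w_iV(m_i),
\]
and let $A$ be its value at $Y=\mu$. If $\bar g_a$ is the weighted average of $g$ on $I_a$, then $A\asymp\sum_a|I_a|\bar g_a^2$. For a monotone alternative,
\[
|g_i|\le|\bar g_{a-1}|+|\bar g_a|+|\bar g_{a+1}|+Cn^{-2/5},\qquad i\in I_a,
\]
where non-existent bins are omitted. It follows that $n\rho_2(g)^2\le CA+Cn^{1/5}$. Since $\sum_a1/|I_a|\le C$, it also follows that $\E P=K+A+O(1+\sqrt A)$. Moreover, ${\rm Var}\,P\le C(K+A)$. By Chebyshev's inequality, the test $P>K+C\sqrt K$ has level $\alpha$, and it has power at least $1-\beta$ whenever $\rho_2(g)\ge C'n^{-2/5}$.
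\end{rem}

\section{Universal inference for mean estimates}\label{sec_universal}

\subsection{Split test statistics}

We recall the tests of \citet{DW}. Clipping the isotonic fit to $J$ is our way of meeting their requirement that the fit lies in $\boldsymbol\Gamma$.

\noindent\hrulefill

{\sc Split LRT and split L$q$RTs}

\noindent\hrulefill
\begin{itemize}
\item Fix $s\in(0,1)$. Draw a validation set $\D_0$ of $\lfloor ns\rfloor$ indices uniformly at random. Its complement $\D_1$ is the training set.
\item Compute the weighted isotonic regression of the responses on $\D_1$ and clip it to $J$. Extend it to a non-decreasing sequence $\widehat\mu^{\rm rc}$ in $J$ on all indices, for instance as a step function. Put $\eta=h(\widehat\mu^{\rm rc})-\theta$.
\item For $q\in(0,1]$, put $E_q=\exp\big(\sum_{i\in\D_0}\ell_i(\theta_i+q\eta_i)\big)$.
\item The \emph{sub-sampled split LRT} averages $E_1$ over $B$ independent splits. Given a finite set $\I\subset(0,1]$, the \emph{mean power L$q$RT} averages $E_q$ over $q\in\I$ and over $B$ independent splits. The \emph{maximal power L$q$RT} uses $\max_{q\in\I}E_q$ for one split.
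\item Each test rejects if its statistic is at least $1/\alpha$.
\end{itemize}
\noindent\hrulefill

\medskip
All these tests have level $\alpha$ in finite samples; see \citet[Section 4]{DW}. We use the subscripts $0$ and $1$ for inner products, norms and functionals computed on $\D_0$ and $\D_1$. By definition,
\begin{equation}\label{logE}
\log E_q=q\ip\eps\eta_0+q\ip g\eta_0-\sum_{i\in\D_0}w_ib_i(\theta_i+q\eta_i).
\end{equation}
The last sum is of exact order $q^2\|\eta\|_0^2$. Given the split and the training data, $\ip\eps\eta_0$ is centered with variance at most $C\|\eta\|_0^2$. The next two lemmas are proved in Appendix \ref{app_split}.

\begin{lem}\label{lem_split}
With probability tending to one, the split has the following properties.
\begin{itemize}
\item[(a)] The training sample satisfies (A1)--(A3) with the same $Q$ and a larger fixed $c_0$.
\item[(b)] If $y$ is a difference of two non-decreasing sequences bounded by a fixed constant, then $\|y\|^2\le C\|y\|_j^2+C\log^2n$ for $j=0,1$.
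\item[(c)] $\ip g\eta_0=\frac s{1-s}\ip g\eta_1+O(\|g\|\log n)$.
\item[(d)] If $g$ is local, then $\N_1(g)+1\asymp\N(g)+1$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem_fit}
\begin{itemize}
\item[(a)] Under local alternatives, $\bp(\|\eta\|_0^2<cn^{1/3})\le\exp(-cn^{1/3})$.
\item[(b)] Under monotone alternatives, $\|\theta+\eta-\theta^*\|^2=O_P(n^{1/3})$.
\end{itemize}
\end{lem}

The following proposition connects universal and classical inference. It shows that the signal in the split statistic is controlled by the mean shift of the classical LRS on the training sample.

\begin{prop}\label{prop_link}
Under any alternative, $\|\eta\|=O_P(n^{1/6}+\|g\|)$, and
\[
\frac s{1-s}\Delta_1(g)-e_n\le\ip g\eta_0\le\frac s{1-s}\Delta_1(2g)+e_n,\qquad e_n=O_P\big((1+\|g\|)\log n\big).
\]
\end{prop}

\pf Condition on a split with the properties in Lemma \ref{lem_split}. On $\D_1$, the vector $\eta$ is the gradient of the convex function $\Lambda_1$ at $\eps+g$. Hence
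\[
\Lambda_1(\eps+g)-\Lambda_1(\eps)\le\ip g\eta_1\le\Lambda_1(\eps+2g)-\Lambda_1(\eps+g).
\]
Apply Proposition \ref{prop_gauss} to the training sample, and use $\Delta_1\ge0$ and Lemma \ref{lem_split}(c). This gives the displayed bounds. By Lemma \ref{lem_basic}(a), $\|\eta\|_1\le C\Lambda_1(\eps)^{1/2}+C\|g\|$. Proposition \ref{prop_gauss} and Lemma \ref{lem_split}(b) then give the bound on $\|\eta\|$. \qed

\subsection{Power of the sub-sampled split LRT}

If $q$ is bounded away from zero, the last sum in \eqref{logE} is at least of order $n^{1/3}$. It then hides every alternative below the estimation rate, including a constant shift.

\begin{thm}\label{thm_split}
Let (A1)--(A3) hold and fix $q_0\in(0,1]$ and $\beta\in(0,1)$. There are $c,C>0$, with $c$ not depending on $\beta$, such that for large $n$:
\begin{itemize}
\item[(a)] For every $q\in[q_0,1]$ and every alternative with $\rho_2(g)\le cn^{-1/3}$, we have $\bp(E_q\ge1)\le\exp(-2cn^{1/3})$. Hence a test that averages or maximizes at most $\exp(cn^{1/3})$ such statistics rejects with probability at most $\exp(-cn^{1/3})$.
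\item[(b)] For every $B\ge1$, the sub-sampled split LRT has power at least $1-\beta$ at every monotone alternative with $\rho_2(g)\ge Cn^{-1/3}$.
\end{itemize}
In particular, the sub-sampled split LRT with $B\le\exp(cn^{1/3})$ has separation rate $n^{-1/3}$.
\end{thm}

\pf (a) Under $\mathcal H_0$, given the split and the training data, the expectation of $E_q^{1/2}$ equals
\[
\exp\Big(\sum_{i\in\D_0}w_i\big[\kappa(\theta_i+q\eta_i/2)-\tfrac12\kappa(\theta_i+q\eta_i)-\tfrac12\kappa(\theta_i)\big]\Big)\le\exp(-cq^2\|\eta\|_0^2).
\]
Lemma \ref{lem_fit}(a) and Markov's inequality give $\bp_0(E_q\ge1)\le\exp(-c'n^{1/3})$ for a fixed $c'>0$.

Let $f$ be the likelihood ratio of the alternative against $\mathcal H_0$. Fix $t>0$ so small that all $\theta_i^*+t(\theta_i^*-\theta_i)$ lie in a fixed compact subset of ${\rm int}\,\boldsymbol\Theta$. A Taylor expansion of $\kappa$ gives $\E_0f^{1+t}\le\exp(C\|g\|^2)$. By H\"older's inequality,
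\[
\bp(E_q\ge1)\le\exp\Big(C\|g\|^2-\frac t{1+t}c'n^{1/3}\Big).
\]
This proves the first claim for small $c$. The second follows from a union bound.

(b) Expanding $\kappa$ around $\theta_i^*$, we get
\[
\log E_1\ge\ip\eps\eta_0+c\|g\|_0^2-C\|\theta+\eta-\theta^*\|^2.
\]
By Lemmas \ref{lem_split}(b) and \ref{lem_fit}(b), this is at least $c\|g\|^2-O_P(n^{1/3}+\|g\|)$. For large $C$, each split therefore has $E_1\ge2/\alpha$ with probability at least $1-\beta/2$. By Markov's inequality, with probability at least $1-\beta$ this holds for at least half of the splits. The test then rejects. \qed

\subsection{Power of the split L$q$RT}

The last sum in \eqref{logE} is quadratic in $q$, while the signal is linear in $q$. A vanishing $q$ can therefore remove the loss. It plays a role similar to that of studentization in the asymptotic split tests of \citet{KR}, but it preserves finite-sample validity.

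\begin{thm}\label{thm_lq}
Let (A1)--(A3) hold. Consider the mean power L$q$RT or the maximal power L$q$RT. Fix $B$ and the cardinality of $\I$; the elements of $\I$ may depend on $n$.
\begin{itemize}
\item[(a)] If $n^{-1/6}\in\I$, then Theorems \ref{thm_local} and \ref{thm_rate} hold for this test in place of the classical LRT. In particular, it has separation rate $n^{-8/21}$. Along any sequence of local alternatives, its power tends to one if and only if the power of the classical LRT does.
\item[(b)] No other choice of $\I$ improves the order. For every $\I$, the test satisfies Theorem \ref{thm_local}(b), as well as the second condition of Definition \ref{df_rate} with $r_n=n^{-8/21}$.
\end{itemize}
\end{thm}

\pf We first prove the lower bounds on the power. Let $q=n^{-1/6}$. By \eqref{logE} and Proposition \ref{prop_link},
\begin{equation}\label{lq_lower}
\log E_q\ge cn^{-1/6}\Delta_1(g)-O_P\big(1+n^{-1/6}\|g\|\log n+n^{-1/3}\|g\|^2\big).
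\end{equation}
For a local alternative the remainder is $O_P(1)$. Moreover, $\Delta_1(g)\ge c\N(g)-C$ by Proposition \ref{prop_local} and Lemma \ref{lem_split}(d). For a monotone alternative with $\rho=\rho_2(g)\ge Kn^{-8/21}$, the training sample has calibration error at least $c\rho$ by Lemma \ref{lem_split}(b). Proposition \ref{prop_monotone} gives $\Delta_1(g)\ge c\Psi_n(\rho)$. By \eqref{exponents}, the right-hand side of \eqref{lq_lower} is then at least $cK^{7/2}-O_P(1)$.

So, if $n^{-1/6}\N(g)$ or $K$ is large enough, then $E_q\ge2|\I|/\alpha$ with probability at least $1-\beta/2$. As in the proof of Theorem \ref{thm_split}(b), both tests have power at least $1-\beta$.

It remains to prove (b), which also supplies the upper bounds on the power in (a). Let $g$ be local. We use Propositions \ref{prop_local} and \ref{prop_link} and Lemmas \ref{lem_split}(d) and \ref{lem_fit}(a). They give a fixed $K$ with the following property. For each $\gamma\in(0,1]$ there is $c_\gamma>0$ such that, if $\N(g)\le c_\gamma n^{1/6}$, then with probability at least $1-\beta/2$ all $B$ splits satisfy
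\begin{equation}\label{good}
cn^{1/3}\le\|\eta\|_0^2\le Kn^{1/3},\qquad\ip\eps\eta_0\le Kn^{1/6},\qquad\ip g\eta_0\le\gamma n^{1/6}.
\end{equation}
We compare $E_q$ with
\[
E_q^*=\exp\Big(\sum_{i\in\D_0}w_i\big[qY_i\eta_i-\kappa(\theta_i^*+q\eta_i)+\kappa(\theta_i^*)\big]\Big).
\]
This is well defined for large $n$, and it has conditional expectation one under the alternative. The function
\[
y\mapsto\kappa(\theta_i^*+y)-\kappa(\theta_i^*)-\kappa(\theta_i+y)+\kappa(\theta_i)
\]
vanishes at zero, has derivative $g_i$ there, and has second derivative $O(|g_i|)$. On \eqref{good}, uniformly in $q$, we thus have
\[
\log E_q-\log E_q^*=q\ip g\eta_0+O\big(\|g\|_\infty\|\eta\|_0^2\big)\le\gamma qn^{1/6}+o(1).
\]
On the same event, \eqref{logE} gives $\log E_q\le(K+1)qn^{1/6}-c(qn^{1/6})^2$. For any sufficiently large fixed $M$, this is at most $-M$ when $qn^{1/6}>M$. Combining the two ranges of $q$, we obtain
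\[
E_q\le e^{-M}+e^{2\gamma M}E_q^*\qquad\text{for all }q\in(0,1].
\]
On \eqref{good}, rejection therefore forces the corresponding average or maximum of the $E_q^*$ to be at least $z=e^{-2\gamma M}(1/\alpha-e^{-M})$. For the average, this has probability at most $1/z$ by Markov's inequality. The same bound holds for the maximum, by the comonotonicity argument of \citet{DW}: given the training data, the events $\{E_q^*\ge z\}$ are nested half-lines in $\ip Y\eta_0$. Choose $M$ large and then $\gamma$ small, so that $1/z\le\alpha+\beta/2$. The power is then at most $\alpha+\beta$.

Finally, apply this bound to the oscillating alternative from the proof of Theorem \ref{thm_rate}. This gives the second condition of Definition \ref{df_rate}. \qed

\begin{rem}\normalfont
\citet{DW} suggest that $q<1$ is mainly useful in small samples and that $q=1$ is adequate in large ones. Near the detection boundary, the opposite holds. By Theorem \ref{thm_split}(a), any fixed grid $\I$ misses a constant shift of size $o(n^{-1/3})$. Once the single value $n^{-1/6}$ is added to the grid, every such shift of larger order than $n^{-5/12}$ is detected. No additional isotonic regression has to be computed.
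\end{rem}

\section{Conclusions}\label{sec_concl}

We determined the separation rates of the likelihood-based calibration tests within the EDF. The classical LRT, equivalently the test based on the CORP miscalibration statistic, has rate $n^{-8/21}$ and is not rate-optimal. The sub-sampled split LRT has rate $n^{-1/3}$. The split L$q$RT with $q=n^{-1/6}$ recovers the rate of the classical LRT and is consistent against the same local alternatives. In this sense, data splitting and the universal critical value cost only a constant factor.

Our results are asymptotic, and we have not identified the constants. They do not cover mean estimates whose distribution has atoms or a vanishing density. For the split L$q$RT, we have not treated a number of sub-samples that grows with $n$.

\begin{appendices}

\section{Proof of Lemma \ref{lem_walk}}\label{app_walk}

Write $S_k=\E S_k+W(\omega_k)$, where $\omega_k={\rm Var}\,S_k\asymp k$ and $W$ is a Brownian motion. With $a=C(1+\lambda)l^{-1/2}$, the mean of each step is at most $a$ times its variance in absolute value.

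(a) We may assume $a\le1$. The walk is dominated by $S_k'=W(\omega_k)+a\omega_k$. Let $\nu$ be the first $k$ with $S'_k<0$, and put $p=\bp(\nu>l)$. The process $e^{-2aS'_k}$ is a martingale, so
\[
1=\E\big[e^{-2aS'_\nu};\nu\le l\big]+\E\big[\min(1,e^{-2aS'_l});\nu>l\big].
\]
Given $\nu$ and the earlier steps, $-S'_\nu$ is a Gaussian variable with non-positive mean and bounded variance, conditioned to be positive. It is stochastically smaller than $|N(0,C)|$. So the first term is at most $(1+Ca)(1-p)$. In the second term, the event is increasing in the steps and the minimum is decreasing. By Harris's inequality, the term is at most $p\,\E\min(1,e^{-2aS'_l})$. This is at most $(1-c)p$, because $a^2\omega_l\ge c$. Hence $p\le Ca$.

(b) The case $l=1$ is clear. For $l\ge2$, with probability at least $c$ we have $x=S_1\in[1,2]$. Afterwards, the walk exceeds a Brownian motion with drift $-a$ started at $x$, by an amount in $[0,C(1+\lambda)\sqrt l]$. Let $\omega=\omega_l-\omega_1\asymp l$. By reflection, the density at time $\omega$ of this Brownian motion killed at zero is
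\[
(2\pi\omega)^{-1/2}\exp\Big(-\frac{(y-x+a\omega)^2}{2\omega}\Big)\big(1-e^{-2xy/\omega}\big),\qquad y>0.
\]
It is at least $c'/l$ on $[A\sqrt l,(A+1)\sqrt l]$. Integrate over this interval.

(c) For $l\le2$, both bounds follow directly from the Gaussian densities. For $l\ge3$, let $l_1=\lfloor l/3\rfloor$. Consider the walk formed by the first $l_1$ steps, and the walk formed by the last $l_1$ steps taken in reverse order and with reversed signs. Denote their endpoints by $y$ and $y'$. Then $\mathrm e(S)$ is the expectation, restricted to the event that both walks stay non-negative, of a product of two factors. One is the density of the sum of the middle steps at $y'-y$. The other is the probability that the middle bridge from $y$ to $y'$ stays non-negative.

The density is at most $Cl^{-1/2}$, so (a) gives the upper bound. For the lower bound, use (b) to restrict to $y,y'\in[A\sqrt{l_1},A'\sqrt{l_1}]$. The density is then at least $c'l^{-1/2}$. The mean of the bridge is everywhere at least $A\sqrt{l_1}-2\lambda\sqrt l$. Its centered part is a sampled Brownian bridge of duration at most $Cl$. So it stays non-negative with probability at least $1/2$ if $A$ is large. \qed

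\section{Bias of the isotonic recalibration}\label{app_bias}

\citet{Dai} obtain sharper bias bounds for unweighted isotonic regression with a smooth mean. We need a cruder bound that holds under (A3) and with weights. As in their work, it comes from a local symmetry.

\begin{lem}\label{lem_bias}
$\|\E\eta(Z)\|\le C\log n$.
\end{lem}

\pf By \eqref{supnorm}, the indices with $d_i<L\log n$ contribute $O(\log^2n)$ to the squared norm. It suffices to show that $\E\eta_i(Z)=O(\delta)$ for every other $i$. Fix such an $i$, and let $y_n=C(\log n/L)^{1/2}$ be the bound in \eqref{supnorm}. Since $y_n^2=o(\delta)$, a Taylor expansion of $h$ reduces the claim to $\E[\wm_i(Z)-m_i]=O(\delta)$.

Let $u=m_i+v$ with $|v|\le y_n$, and put $y=v/V(m_i)$. Let $\omega_k=\sum_{l\le k}w_lV(m_l)$. For a two-sided Brownian motion $W$, we can write $X_u(k)-X_u(i)=\widetilde X(\omega_k-\omega_i)$, where
\[
\widetilde X(r)=W(r)+\int_0^rf_u(r')\,dr',\qquad f_u(r)=\frac{m_l-u}{V(m_l)}\quad\text{for }\omega_i+r\in(\omega_{l-1},\omega_l].
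\]
Put $\gamma=Q'(t_i)/(V(m_i)^2\sum_lw_l)\asymp1/n$. On the window $|r|\le cL\log n$, assumption (A3) gives
\begin{equation}\label{linear}
f_u(r)=\gamma r-y+O(\delta),
\end{equation}
because all second-order terms are $O(n^{-2/3}\log^2n)=o(\delta)$.

Let $\zeta(y)$ minimize $W(r)+\gamma r^2/2-yr$ over $\R$. By stationarity of the increments, $\zeta(y)$ has the law of $y/\gamma+\zeta(0)$. The variable $\zeta(0)$ is symmetric. By Brownian scaling and the Gaussian tail bound, $\bp(|\zeta(0)|>xL)\le Ce^{-cx^3}$. Put $\zeta_\pm=\zeta(y\pm C_1\delta)$ with $C_1$ large. Outside an event of probability $O(n^{-3})$, three things hold:
\begin{itemize}
\item both $\zeta_\pm$ lie in the middle half of the window;
\item $\omega_{\tau_u}-\omega_i$ lies in the window, by \eqref{supnorm};
\item $\widetilde X$ oscillates by at most $C(\log n)^{1/2}$ between consecutive grid points.
\end{itemize}
By \eqref{linear} and the minimality of $\zeta_-$, every $r<\zeta_-$ in the window satisfies
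\[
\widetilde X(r)-\widetilde X(\zeta_-)\ge\delta(\zeta_--r).
\]
If $\zeta_--r\ge\sqrt n$, this is at least $\log n$. The grid point nearest to $\zeta_-$ then has a smaller value than $r$. The same argument applies to the right of $\zeta_+$. Therefore
\[
\zeta_--\sqrt n\le\omega_{\tau_u}-\omega_i\le\zeta_++\sqrt n.
\]
Now $\wm_i(Z)\le u$ holds if and only if $\omega_{\tau_u}-\omega_i\ge0$. Let $F$ be the distribution function of the symmetric variable $-\gamma V(m_i)\zeta(0)$. Since $\gamma\sqrt n=O(\delta)$, we obtain, for $|v|\le y_n$,
\[
F(v-C\delta)-Cn^{-3}\le\bp\big(\wm_i(Z)-m_i\le v\big)\le F(v+C\delta)+Cn^{-3}.
\]
Integrate over $[-y_n,y_n]$, and use that $\int_{-y_n}^{y_n}F=y_n$ by symmetry. It follows that $\wm_i(Z)-m_i$, clipped to $[-y_n,y_n]$, has expectation $O(\delta)$. The clipping has no effect on $\A$, and $\wm_i(Z)$ is bounded. \qed

\section{Properties of the random split}\label{app_split}

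Let $\chi_i=\one\{i\in\D_1\}-(1-s)$. The split is obtained from independent Bernoulli variables by conditioning on their sum. The conditioning event has probability at least $cn^{-1/2}$. For deterministic $z$, Hoeffding's inequality thus gives
\begin{equation}\label{hoeffding}
\bp\Big(\Big|\sum_i\chi_iz_i\Big|>x\Big(\sum_iz_i^2\Big)^{1/2}\Big)\le C\sqrt n\,e^{-2x^2}.
\end{equation}

\noindent\textbf{Proof of Lemma \ref{lem_split}:} By \eqref{hoeffding}, with probability tending to one,
\begin{equation}\label{regular}
\Big|\sum_{i\in I}\chi_iz_i\Big|\le C\Big(\log n\sum_{i\in I}z_i^2\Big)^{1/2}
\end{equation}
holds for all intervals $I$ and for each of the choices $z_i=1$, $z_i=w_i$ and $z_i=w_ig_i$. We work on this event.

(a) By \eqref{regular}, the analogue of $t_i$ in the training sample differs from $t_i$ by $O((\log n/n)^{1/2})$.

(b) Let $b=\lceil\log^2n\rceil$. Divide the indices into consecutive cells with sizes between $b$ and $2b$. Each cell contains at least $cb$ points of each of $\D_0$ and $\D_1$. For $i$ and $l$ in the same cell, $y_i^2$ is at most $2y_l^2$ plus twice the squared oscillation of $y$ on that cell. The squared oscillations sum to $O(1)$. Average over $l\in\D_j$ and sum over $i$.

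(c) We have $\ip g\eta_0-\frac s{1-s}\ip g\eta_1=-(1-s)^{-1}\sum_i\chi_iw_ig_i\eta_i$. The sequence $\eta$ is bounded and has bounded total variation. Sum by parts and use \eqref{regular}.

(d) Pairs that leave the range of indices contribute $o(1)$ to both $\N(g)$ and $\N_1(g)$. So do pairs in the same cell or in adjacent cells, where position $0$ is counted in the first cell. Consider two non-adjacent cells whose right endpoints are $l$ apart, and let $G_*$ be the increment of $G$ between these endpoints. In each of the two samples there are of order $b^2$ pairs with one point in each cell. Their distances in that sample are of order $l$. By \eqref{regular}, their increments equal $G_*$ in the full sample and $(1-s)G_*$ in the training sample, up to an error $C\|g\|_\infty(b+(l\log n)^{1/2})$. The total contribution of the squared errors is at most
\[
C\|g\|_\infty^2\sum_{l\le CL}l^{-3/2}(b^2+l\log n)=o(1).
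\]
The cut-offs in the two samples agree up to a constant factor, which is harmless by \eqref{cutoff}. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem_fit}:} (a) Let $c_1>0$ be a small constant, and let $c_2\le1/4$ be small compared with $c_1$. By \eqref{hoeffding}, outside an event of probability $e^{-cL}$, every interval of $\lfloor c_2L\rfloor$ indices contains at least $cL$ points of each of $\D_0$ and $\D_1$. Condition on such a split.

Take of order $n^{1/3}$ disjoint groups of $2L$ consecutive indices, all at distance at least $L$ from both ends. For a group with first half $I$ and last index $e$, let $F$ be the event
\[
\sum_{i\in\D_1,\ k<i\le e}w_i(Y_i-m_i)<-\sqrt L\qquad\text{for all }k\in I.
\]
The means of these sums are $o(\sqrt L)$. Kolmogorov's inequality on the first half and the Berry--Esseen theorem on the second half give $\bp(F)\ge c$. These events are independent across groups. So at least $cn^{1/3}$ of them occur, except with probability $\exp(-cn^{1/3})$.

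Suppose that $|\widehat\mu^{\rm rc}_i-m_i|\le c_1L^{-1/2}$ throughout a group. Then there is no clipping in the group. By \eqref{spacing}, and since $c_1$ is small, the fit jumps immediately after some $k\in I\cap\D_1$. The cumulative sum diagram touches its convex minorant at $k$ and lies above it afterwards. Hence
\[
\sum_{i\in\D_1,\ k<i\le e}w_i(Y_i-\widehat\mu^{\rm rc}_i)\ge0.
\]
If $2c_0c_1\le1$, this excludes $F$.

So, on $F$, some index of the group has $|\widehat\mu^{\rm rc}_i-m_i|>c_1L^{-1/2}$. By the monotonicity of the fit and \eqref{spacing}, the deviation exceeds $c_1L^{-1/2}/2$ on a run of $\lfloor c_2L\rfloor$ indices starting or ending at $i$. This run contributes at least $c$ to $\|\eta\|_0^2$. Each index lies in at most three such runs, and (a) follows.

(b) We follow the argument of \citet{Zhang}. Relabel the training sample consecutively. For $l\le d_i$, the largest absolute average of $\eps$ over intervals that have a given endpoint and length at least $l$ has second moment at most $C/l$. This is Doob's inequality applied on dyadic ranges. Hence \eqref{minmax} gives
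\[
\E(\widehat\mu^{\rm rc}_i-\mu_i)^2\le C\min_{l\le d_i}\big\{(\mu_{i+l-1}-\mu_{i-l+1})^2+1/l\big\}.
\]
For each $l$, the differences $\mu_{i+l-1}-\mu_{i-l+1}$ sum to $O(l)$. So the minimum exceeds $2/l$ for at most $Cl^{3/2}$ indices. Summing over dyadic $l\le L$, the total risk is at most $C(L^{1/2}+n/L)\le Cn^{1/3}$. Lemma \ref{lem_split}(b) extends the bound from $\D_1$ to all indices. \qed

\end{appendices}

\end{document}
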